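# WHAT FORESIGHT IS WORTH: SUCCESS RUNS AND THE SHARP PROPHET INEQUALITY FOR SUBADDITIVE FUNCTIONS OF I.I.D. OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

Independent, identically distributed observations are taken one at a time, and the payoff on stopping is the positive part of a subadditive function of those seen so far. The expected maximum payoff is shown to be at most $K=3.0237\ldots$ times the optimal stopping value, for any horizon. The constant is given explicitly and is the best possible; it is approached by games based on success runs. The bound follows from a sharp maximal inequality for arbitrary adapted sequences whose optimally stopped further gain is bounded in conditional mean.

**1. Introduction.** A nation wishes to make peace at the end of a long string of victories. How much better could it do if it knew the outcome of every engagement in advance?

In Starr's coin tossing model [14] the payoff after $k$ tosses is $r_k-ck$, where $r_k$ is the length of the terminal run of heads and $c$ is the cost of a toss. To pass to an infinite horizon he proves that $E\sup_k(r_k-ck)^+<\infty$, which is the hypothesis of Chow and Robbins [3]. This expectation is the return of a prophet who is free to abandon the game at no loss. We shall compare it with the return of a player who has the same freedom but no foresight.

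The one property of runs that we need is that a terminal run is no longer than the sum of the terminal runs in two consecutive stretches of tosses. Accordingly, let $\xi_1,\xi_2,\ldots$ be i.i.d., with values in any measurable space, and let $f_1,f_2,\ldots$ be real measurable functions which are *subadditive*:

$$f_{j+k}(\xi_1,\ldots,\xi_{j+k})\le f_j(\xi_1,\ldots,\xi_j)+f_k(\xi_{j+1},\ldots,\xi_{j+k})\tag{1}$$

for all $j,k\ge1$ and all values of the arguments (compare Hammersley [7]). For a horizon $n\le\infty$ put

$$Y_0=0,\qquad Y_k=f_k(\xi_1,\ldots,\xi_k)^+,\qquad V_n=\sup_\tau EY_\tau,$$

where $\tau$ runs over the bounded stopping times $\tau\le n$ of the observations.

Besides runs, (1) covers the positive part of Ferguson's sum during a run [6] (started at zero), partial sums and their norms, reflected random walks, logarithms of norms of products of invertible matrices, and longest increasing subsequences. It is preserved if we subtract $ck$, or if we replace $f_k$ by $f_k^+/d_k$ with $d_k>0$ nondecreasing. Thus costs, discounts and averages are included.

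Our constant is

$$K=\int_0^\infty\min_{k=0,1,2,\ldots}\Big(\frac ku\Big)^k\,du=2+\log4-\sum_{k=2}^\infty\frac{k+1}{k(k-1)}\Big(\frac k{k+1}\Big)^{k^2}=3.0237\ldots,\tag{2}$$

where $0^0=1$.

THEOREM 1. *For i.i.d. observations, functions satisfying* (1), *and every $n\le\infty$,*

$$E\sup_{k\le n}Y_k\le KV_n .$$

*No smaller constant serves for all such games. This remains so if the observations are coin tosses and $f_k$ is a function of $r_k$ less a fixed charge for each tail.*

Independence is used only to ensure that the player's prospects of further gain never exceed those he began with. Theorem 1 will therefore follow from a statement about arbitrary sequences.

THEOREM 2. *Let $X_0,X_1,\ldots$ be real random variables adapted to a filtration $(\mathcal F_k)$, and let $n\le\infty$. Suppose there is a constant $v$ such that, for every $k$ and every bounded stopping time $\tau$ with $k\le\tau\le n$,*

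$$E[(X_\tau-X_k)^+\mid\mathcal F_k]\le v\quad\text{a.s.}\tag{3}$$

*Then $E\sup_{k\le n}(X_k-X_0)\le Kv$. The constant $K$ is the best possible for this class.*

For independent nonnegative payoffs the best constant is 2 (Krengel and Sucheston [10]). Brunel and Krengel [2] obtained $2(1+\sqrt3)$ for payoffs that are monotone and subadditive in independent signals, and Mauras, Mohan and Reiffenhäuser [12] reduced this to 4. In Section 6 we show that the best constant in their model lies between $2.119$ and $K$.

For positive parts of i.i.d. partial sums with negative drift, the infinite horizon constant $e$ comes from Darling, Liggett and Taylor [4]. For finite horizons Wittmann [15] secured the player a fraction $0.317$ of the prophet's return; here $1/K>0.330$. (We quote [2] and [15] from the accounts in [12] and [9].) Under a two-sided hypothesis resembling (3), the constant 4 appears in Lê [11, proof of Proposition 2.8]. Theorem 1 also shows that $V_\infty$ is finite just when $E\sup Y_k$ is, a phenomenon found for sample means by McCabe and Shepp [13] and Davis [5].

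We prove Theorem 2 by hedging the maximum along every path, an idea used for martingales by Hobson [8] and Acciaio et al. [1]. The instruments here are stopping problems begun at the successive records of the sequence. The main difficulty is that records may be broken by arbitrarily large amounts.

**2. The extremal game.** We first deduce the inequality of Theorem 1 from that of Theorem 2. By (1), on $\{\tau>k\}$,

$$(Y_\tau-Y_k)^+\le f_{\tau-k}(\xi_{k+1},\ldots,\xi_\tau)^+ .$$

When $\xi_1,\ldots,\xi_k$ are held fixed, $\tau-k$ is a bounded stopping time for $\xi_{k+1},\xi_{k+2},\ldots$ which is at most $n$. Hence $Y$ satisfies (3) with $v=V_n$. It follows too that a single family of examples will prove the sharpness of both theorems.

Write $g(u)$ for the integrand in (2), and define

$$\phi(s)=\min_{j\ge1}\,je^{s/j}\qquad(s\ge0).$$

This function is continuous and nondecreasing, and $\phi(s)\le e^s$. It is subadditive, since by convexity

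$$je^{s/j}+j'e^{s'/j'}\ge(j+j')e^{(s+s')/(j+j')}.$$

If $Z$ is a standard exponential variable, then $\phi(Z)>u$ just when $Z>j\log(u/j)$ for all $j\ge1$. This event has probability $g(u)$, so $E\phi(Z)=K$.

Now fix $h>0$ and $n<\infty$, and toss a coin whose probability of heads is $p=e^{-h}$. Put $\psi(0)=0$ and $\psi(r)=\phi(hr)$ for $r\ge1$, and let

$$f_k=\psi(r_k)-\psi(n)\cdot(\text{number of tails in the first }k\text{ tosses}).\tag{4}$$

Since $\psi$ is nondecreasing and subadditive, (1) holds. For $k\le n$, the payoff $Y_k$ equals $\psi(k)$ if the first $k$ tosses are heads and is zero otherwise. Hence

$$V_n=\max_{k\le n}p^k\psi(k)\le1 .$$

The initial run of heads has the law of $\lfloor Z/h\rfloor$, so that

$$E\max_{k\le n}Y_k=E\psi(\min(n,\lfloor Z/h\rfloor)).$$

Let $n\to\infty$ and then $h\to0$. By monotone convergence and Fatou's lemma, the lower limit is at least $E\phi(Z)=K$. This proves both assertions of sharpness.

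The game (4) is a relative of the "let it ride" game with which [14] closes. The quantity $jp^{-r/j}$ is what one collects, at fair odds, by cutting a run of length $r$ into $j$ equal parts and letting a dollar ride on each. The game pays the least of these amounts.

**3. Some properties of the weights.** Put $a_1=1$ and

$$a_k=\Big(\frac k{k-1}\Big)^{k-1}\ (k\ge2),\qquad b_k=\Big(\frac{k+1}k\Big)^{k+1},\qquad J_k=(a_k,b_k].$$

Since $a_k\uparrow e$ and $b_k\downarrow e$, the intervals

$$J_1=(1,4],\qquad J_2=(2,27/8],\qquad J_3=(9/4,256/81],\ \ldots$$

are nested. Moreover $kb_k=(k+1)a_{k+1}$, so the intervals $kJ_k$ partition $(1,\infty)$. Comparing consecutive terms of the minimum in (2), we find $g=1$ on $(0,1]$ and $g(kt)=t^{-k}$ for $t\in J_k$. Thus

$$K=1+\sum_{k\ge1}k\int_{J_k}t^{-k}\,dt,\tag{5}$$

and integration gives the series in (2).

Each $\theta>1$ can be written uniquely as $\theta=jt$ with $j\ge1$ and $t=t(\theta)\in J_j$. Notice that $t(\theta)=\theta$ for $\theta\le4$, that $t(\theta)>2$ for $\theta>2$, and that $t(\theta)\le27/8$ for $\theta>4$. Define

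$$w(\theta)=\sum_{l\ge0}\Big(1+\frac lj\Big)t^{-l-1}\,1\{t\in J_{j+l}\},\qquad\rho(\theta)=t\,w(\theta)-1\ge0.\tag{6}$$

For $x\ge2$ and $0<\delta\le5/4$, let

$$O(x)=\{\theta>x:\ \theta-t(\theta)\le x\},\qquad\alpha(x)=\int_{O(x)}w,\qquad W(x,\delta)=\int_x^{x+\delta}w .$$

Finally, writing $z=x+\delta-\theta$, let

$$\Gamma(x,\delta)=\int_x^{x+\delta}\gamma\,d\theta,\qquad\gamma=tw+wz-1-\frac{\rho t}{t-z}.\tag{7}$$

We shall use these quantities with $\delta$ at most

$$\Delta(x)=\begin{cases}1,&2\le x\le7/3,\\ 3x/7,&7/3\le x\le14/5,\\ 5/4,&x>14/5.\end{cases}$$

The facts required are collected as

LEMMAS.

(A) *The map $\theta\mapsto\theta^+=\theta+t(\theta)$ is one-to-one from $\{\rho>0\}$ onto $(4,\infty)$. It preserves $t$, and $w(\theta^+)\,d\theta^+=\rho(\theta)\,d\theta$.*

(B) *We have $\int_1^4w=K-1$ and $O(2)=(2,4]$. For $x\ge2$ and $0<\delta\le5/4$, the set $O(x)$ contains $(x,x+\delta]$. One obtains $O(x+\delta)$ from $O(x)$ by removing this interval and adding the points $\theta^+$ with $x<\theta\le x+\delta$ and $\rho(\theta)>0$. In particular,*

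$$\alpha(x+\delta)-\alpha(x)=\int_x^{x+\delta}(\rho-w).\tag{8}$$

(C) *For $x\ge2$, $L>0$ and $\delta=\min(L,\Delta(x))$,*

$$\Gamma(x,\delta)+(L-\delta)\Big[\alpha(x)\Big(1-\frac1L\Big)+\frac{W(x,\delta)}L-1\Big]\ge0.\tag{9}$$

To prove (A), observe that $\rho(jt)>0$ just when $t\in J_{j+1}$. In that case $\theta^+=(j+1)t$ and $d\theta^+/d\theta=(j+1)/j$, and the identity is read off from (6).

The first assertion of (B) is (5), with $k=l+1$. The rest follows from (A) and the inequality $t(\theta)>2$ for $\theta>2$, because $\theta-t(\theta)$ is zero on $(1,4]$ and is the inverse of the map in (A) on $(4,\infty)$.

Lemma (C) is proved in Section 5.

**4. The hedging policy.** We now prove the inequality of Theorem 2. The case $v=0$ is trivial. By scaling, translation and monotone convergence, we may suppose that $v=1$, $X_0=0$ and $n<\infty$.

Imagine that at any time $k$ we may buy *tickets*, in fractional amounts, at one dollar each. A ticket bought at time $k$ may be redeemed once, at a time $i$ with $k<i\le n$, and then pays $(X_i-X_k)^+$. Formally, a *policy* consists of bounded $\mathcal F_k$-measurable purchases $B_k\ge0$ and $\mathcal F_i$-measurable redemptions $Q_{ki}\ge0$, with $\sum_iQ_{ki}\le B_k$.

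LEMMA (D). *For every policy,*

$$E\sum_{k<i}Q_{ki}(X_i-X_k)^+\le E\sum_kB_k .$$

To see this, fix $k$. For $0<u<1$ let $\tau_u$ be the first $i>k$ at which $Q_{k,k+1}+\cdots+Q_{ki}>uB_k$, and let $\tau_u=n$ if there is none. This is a stopping time, and

$$\sum_iQ_{ki}(X_i-X_k)^+\le B_k\int_0^1(X_{\tau_u}-X_k)^+\,du .$$

By (3), the right side has expectation at most $EB_k$.

It is therefore enough to exhibit a policy which starts with $K$ dollars and ends, on every path, with at least $\max_{k\le n}X_k$ dollars.

The weights of Section 3 suggest such a policy. To be sure of one dollar if the level $u=kt$ is reached, buy $g(u)=t^{-k}$ tickets; then, each time the sequence has risen by $t$, redeem them and reinvest the proceeds. Doing so for every $u$ costs $K$, and $w(\theta)\,d\theta$ tickets fall due at level $\theta$. This would suffice if levels were never overshot. To allow for overshoot, we keep a *nominal level* $x$, which is permitted to lag behind the true maximum.

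Tickets will be kept in *lots* indexed by $\theta$, and amounts in a lot are densities with respect to $d\theta$. Suppose all the tickets of a lot were bought at times $i$ with $X_i\le H$. Its *worth at $H$* is what it would pay if redeemed at level $H$. We say that we are in *state* $(H,x)$, where $x\ge2$, if the following two conditions hold.

(i) Our cash is at least $H$.

(ii) For each $\theta\in O(x)$ we hold a lot of $m(\theta)\ge w(\theta)$ tickets, all bought at levels at most $H$, whose worth $P(\theta)\ge0$ at $H$ satisfies

$$P(\theta)+m(\theta)(\theta-x)=t(\theta)w(\theta).\tag{10}$$

*Starting.* At time zero buy a lot of $w(\theta)$ tickets for each $\theta\in(1,4]$. By Lemma (B), one dollar remains. For $\theta\le2$ we have $w(\theta)=1/\theta$. Redeem each such lot the first time that $X_k\ge\theta$, when it pays at least 1. Our cash is then at least the running maximum for as long as that maximum is at most 2.

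At the first time that $X_k>2$, these redemptions leave us in state $(2,2)$: for $\theta\in(2,4]$ we have $m=w$, $P=2w$ and $t=\theta$. We then apply the following step at that same time.

*Continuing.* In state $(H,x)$ do nothing while $X_k\le H$. When $X_k=H+L$ with $L>0$, put

$$\delta=\min(L,\Delta(x)),\qquad\eta=L-\delta,$$

and pass to state $(H+L,x+\delta)$ by three operations.

(a) For $x<\theta\le x+\delta$, redeem the whole lot. Let $z=x+\delta-\theta$. By (10) the lot pays

$$P+mL=tw+m(z+\eta)\ge tw+wz+w\eta .$$

(b) For each such $\theta$ with $\rho(\theta)>0$, buy a new lot with index $\theta^+$, consisting of

$$m(\theta^+)=\frac{t\,w(\theta^+)}{t-z}\ge w(\theta^+)$$

tickets. Its worth at $H+L$ is zero and $\theta^+-(x+\delta)=t-z$, so (10) holds in the new state. By Lemma (A), the total cost is

$$\int_x^{x+\delta}\frac{\rho t}{t-z}\,d\theta .$$

(c) For $\theta\in O(x)$ with $\theta>x+\delta$, redeem the fraction

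$$\lambda=\frac{m\eta}{P+mL}\le\frac\eta L$$

of every holding in the lot, and replace it by $\lambda m$ new tickets. The size of the lot is unchanged. Its worth at $H+L$ becomes $P+mL-m\eta=P+m\delta$, so (10) holds in the new state. If $\eta>0$ then $L>\Delta(x)\ge1$. Hence in all cases the net proceeds are

$$m\eta-\lambda m\ge m\eta(1-1/L)\ge w\eta(1-1/L).$$

By Lemma (B), we now hold a lot for each $\theta\in O(x+\delta)$, and (ii) is satisfied. Write $W=W(x,\delta)$ and $\alpha=\alpha(x)$. Adding the three contributions and using (7), we see that our cash has increased by at least

$$\Gamma(x,\delta)+\delta+\eta W+\eta(1-1/L)(\alpha-W).$$

This is $L$ plus the left side of (9). By Lemma (C), condition (i) is therefore satisfied as well.

All the amounts are Borel functions of $\theta$ and the path observed so far. The purchases are bounded, since $w$ is bounded, $m\le\frac83w$ and $O(x)\subset(x,x+4]$. We thus have a policy for which

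$$\max_{k\le n}X_k\le K-\sum_kB_k+\sum_{k<i}Q_{ki}(X_i-X_k)^+ .$$

Taking expectations and applying Lemma (D) completes the proof of Theorem 2, and with it that of Theorem 1.

**5. Numerical results.** It remains to prove Lemma (C). Each decimal bound below comes from an explicit finite expression, rounded in the safe direction.

*Bounds for the weights.* We claim that

$$\rho(\theta)\le16/9\quad(1<\theta\le4),\qquad w(\theta)\le7/8\quad(\theta>14/5).\tag{11}$$

For $\theta\le4$, summing the whole series in (6) gives $w\le\theta/(\theta-1)^2$. This proves the first bound for $\theta\ge5/2$, and the second for $14/5<\theta\le4$.

Below $5/2$, which is less than $a_7$, the function $\rho$ can increase only by a jump at one of $a_2,\ldots,a_6$. Its right limits there are at most $1,\ 1.482,\ 1.678,\ 1.739,\ 1.742$.

For $\theta>4$ we have $j\ge2$, so

$$w\le\sum_{l\ge0}(1+l/2)\,t^{-l-1}1\{t\in J_{l+2}\}.$$

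For $t\ge a_7$ the right side is at most $(t-1)^{-1}+\frac12(t-1)^{-2}<.874$. Its right limits at $a_2,\ldots,a_6$ are at most $.5,\ .741,\ .840,\ .870,\ .871$. This proves (11).

*Bounds for $\Gamma$.* With $f=z/t$, the integrand in (7) has the two further forms

$$\gamma=f-\frac{\rho f^2}{1-f}=\frac{z(1-wz)}{t-z}.\tag{12}$$

First let $x\le14/5$ and $\delta\le\Delta(x)$. Then $x+\delta\le4$, so $t=\theta$ throughout the integral, and $\delta/x\le1/2$. Changing the variable to $f$ and using (11), we get $\Gamma(x,\delta)\ge(x+\delta)\Phi(\delta/x)$, where

$$\Phi(y)=\int_0^y\Big(f-\frac{16f^2}{9(1-f)}\Big)\frac{df}{(1+f)^2}=\frac73\log(1+y)+\frac49\log(1-y)-\frac{17y}{9(1+y)} .$$

The function $\Phi$ increases up to $9/25$ and then decreases, and $\Phi(3/7)>.01685$, $\Phi(1/2)>.00838$. Hence $\Gamma(x,\delta)\ge0$. Moreover $\Gamma(x,\Delta(x))$ exceeds $.025$ for $2\le x\le7/3$, and exceeds $.056$ for $7/3\le x\le14/5$.

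Next let $x>14/5$. Put $T=4$ if $x\le4$ and $T=27/8$ otherwise, so that $t\le T$. By (11) and (12),

$$\gamma\ge\frac{z(1-7z/8)}{T-z}\quad(0\le z\le8/7),\qquad\gamma\ge z(1-7z/8)\quad(8/7<z\le5/4).$$

For the second inequality, note that $\gamma<0$ requires $\rho>0$. For $\theta>14/5$ this forces $t>9/4$, and so $t-z>1$.

By Jensen's inequality, the first minorant has integral at least $\frac{32}{147}/(T-\frac47)$. The second is negative, with integral greater than $-.0061$. Hence $\Gamma(x,\delta)\ge0$ for all $\delta\le5/4$. Moreover $\Gamma(x,5/4)$ exceeds $.057$ if $x\le4$, and exceeds $.071$ if $x>4$.

This already proves (9) when $L\le\Delta(x)$.

*Bounds for $\alpha$.* Let $x=jt$ with $t\in J_j$. The set $O(x)$ consists of the points $js$ with $s\in J_j$, $s>t$, and the points $(j+1)s$ with $s\in J_{j+1}$, $s\le t$. Therefore $\alpha(x)=\sum_{l\ge0}\alpha_l$, where, with $k=j+l$,

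$$\alpha_l=k\int_{J_k\cap(t,\infty)}s^{-l-1}\,ds+(k+1)\int_{J_{k+1}\cap(0,t]}s^{-l-1}\,ds.\tag{13}$$

As a function of $t$, the term $\alpha_l$ is nonincreasing up to $a_{k+1}$, nondecreasing on $J_{k+1}$, and nonincreasing thereafter. Consequently $\alpha_l\ge\min(c_{k,l},c_{k+1,l})$, where

$$c_{k,l}=k\int_{a_{k+1}}^{b_k}s^{-l-1}\,ds\ \ge\ k\log\Big(1+\frac1k\Big)\cdot\Big(1+\frac1k\Big)^{-l(k+1/2)} .$$

Here we have used Jensen's inequality in the variable $\log s$. The last expression increases with $k$. For $x>4$ we have $k\ge l+2$, and so

$$\alpha(x)\ge2\log\frac32+\frac{3\log(4/3)}{(4/3)^{7/2}-1}>1.307\qquad(x>4).\tag{14}$$

On $(2,4)$, (8) gives $\alpha'=\rho(1-1/x)-1/x$ almost everywhere. This is nonnegative on $(2,27/8)$, where $\rho\ge2/x$, and negative on $(27/8,4)$, where $\rho=0$. By Lemma (B),

$$\alpha(2)=K-1-\log2>1.33 .$$

At $x=2.5,\ 2.65,\ 2.8,\ 4$, the terms $l=0,1,2,3$ of (13) add up to more than $1.429,\ 1.522,\ 1.607,\ 1.623$ respectively. These facts give the bounds for $\alpha$ in the first five rows of Table 1.

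*Bounds for $W$.* From now on write $W=W(x,\Delta(x))$. This is decreasing on $[2,14/5]$. Indeed, $w(x)>.79>3/4\ge w(x+1)$ for $2<x<7/3$, and $w(x)>.74>\frac{10}7(.48)\ge\frac{10}7w(10x/7)$ for $7/3<x<14/5$.

At $x=7/3,\ 2.5,\ 2.65,\ 2.8$ we have

$$W\ge\sum_{k=1}^5k\int_{J_k\cap(x,\,10x/7]}s^{-k}\,ds,$$

and the sum exceeds $.811,\ .708,\ .616,\ .537$ respectively.

On $(14/5,21/4]$ we have $w\ge.44$, except on $(27/8,4]$, where $w=1/\theta$. Hence for $14/5<x\le4$,

$$W\ge\tfrac58(.44)+\log(32/27)>.44 .$$

For $x>4$ we have $t\le27/8$ throughout the integral. Thus $w\ge8/27$ and $\rho-w\le\frac{19}8w-1$. Applying (8), and (14) at the point $x+5/4$, we obtain

$$W\ge\frac{10}{27},\qquad\alpha(x)+\frac{19}8W\ge2.557 .$$

Together with (14), this shows that $(\alpha(x),W)$ is coordinatewise at least some convex combination of the pairs $(1.307,.526)$ and $(1.677,.370)$.

**TABLE 1**

*Lower bounds $\Delta_0,\alpha_0,W_0$, and the comparison of $D$ with $\Gamma(x,\Delta(x))$*

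| Range of $x$ | $\Delta_0$ | $\alpha_0$ | $W_0$ | $D<$ | $\Gamma>$ |
|---|---|---|---|---|---|
| $[2,\ 7/3]$ | 1 | 1.33 | .81 | .022 | .025 |
| $[7/3,\ 2.5]$ | 1 | 1.33 | .70 | .049 | .056 |
| $[2.5,\ 2.65]$ | 1.07 | 1.42 | .61 | .053 | .056 |
| $[2.65,\ 2.8]$ | 1.13 | 1.52 | .53 | .053 | .056 |
| $(2.8,\ 4]$ | 1.25 | 1.60 | .44 | .045 | .057 |
| $x>4$, first pair | 1.25 | 1.307 | .526 | .070 | .071 |
| $x>4$, second pair | 1.25 | 1.677 | .370 | .050 | .071 |

*The case $L>\Delta(x)$.* Since $L>1$, the bracket in (9) is affine and increasing in $\alpha$ and $W$. We may therefore replace these by $\alpha_0$ and $W_0$ from the appropriate row of the table; for $x>4$ it suffices to treat each of the two pairs.

If the resulting bracket is nonnegative, there is nothing to prove. Otherwise, the second term of (9) is at least

$$(L-\Delta_0)\Big(\alpha_0-1-\frac{\alpha_0-W_0}L\Big).$$

By the inequality of the arithmetic and geometric means, this is at least $-D$, where

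$$D=\Big(\sqrt{\alpha_0-W_0}-\sqrt{\Delta_0(\alpha_0-1)}\Big)^2 .$$

In every row $D<\Gamma(x,\Delta(x))$. This proves Lemma (C).

**6. Concluding. A related game.** We turn to the model of [2] and [12], in which the observations need not be identically distributed. Independent nonnegative signals $s_1,\ldots,s_n$ are observed in order, and stopping at time $j$ pays $U_j(s_1,\ldots,s_j)$. Each $U_j$ is measurable, nonnegative, nondecreasing in every coordinate, and *subadditive over signals*:

$$U_j(s)\le U_j(s_A)+U_j(s_{A^c})\qquad\text{for every set }A\text{ of coordinates}.$$

Here $s_A$ denotes $s$ with the coordinates outside $A$ set to zero. Let $V$ be the optimal stopping value.

THEOREM 3. *In every such game $E\max_jU_j\le KV$. The constant cannot be reduced below $1.9+.1\log9>2.119$; in particular, the constant 2 for independent payoffs does not extend to this model.*

For $0\le k<i\le n$ let

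$$G_{ki}=\max_{j\ge i}U_j(s_{(k,i]}),$$

and put $X_0=0$ and $X_i=G_{0i}$. Then $X_i\ge U_i$, and by subadditivity $X_i\le X_k+G_{ki}$.

Take a stopping time $\tau\ge k$ and hold $s_1,\ldots,s_k$ fixed. Either $\tau=k$, or $\tau$ becomes a stopping time $\sigma>k$ depending only on the later signals. In the latter case the least index $j\ge\sigma$ attaining $G_{k\sigma}$ is again a stopping time. By monotonicity, its payoff in the original game is at least $G_{k\sigma}$. Hence $EG_{k\sigma}\le V$. Thus (3) holds with $v=V$, and Theorem 2 gives the upper bound.

For the lower bound, let $s_1,\ldots,s_N$ be indicators of heads, where $p^N=1/9$. Let $s_{N+1}$ be an independent indicator with mean $\varepsilon$. Put

$$U_j=.9+.1\,p^{-j}\prod_{i\le j}\min(s_i,1)\quad(j\le N),\qquad U_{N+1}=.9\,s_{N+1}/\varepsilon .$$

The first $N$ functions take values in $[.9,1.8]$ and are therefore subadditive; the last is linear. The sequence

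$$U_1,\ \ldots,\ U_N,\ U_N-.9+U_{N+1}$$

is a martingale with mean one which dominates the payoffs, so $V\le1$. As $\varepsilon\to0$ and then $N\to\infty$, the expected maximum tends to

$$.9+\big(.9+.1\,E\min(e^Z,9)\big)=1.9+.1\log9,$$

where $Z$ is standard exponential. This completes the proof.

We have not determined the exact constant for this related game. Nor do we assert that $K$ is sharp for particular families within (1), such as partial sums or Starr's linear payoff; it is sharp for the classes described in Theorems 1 and 2.
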